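\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\RW}{\mathsf{W}}
\newcommand{\RS}{\mathsf{S}}
\newcommand{\RT}{\mathsf{T}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bbA}{\mathbb{A}}
\DeclareMathOperator{\spn}{sp}

\title{Hierarchical Feature Selection\\ and Projective Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent features, information-theoretic feature selection is dual to hierarchical clustering, so the optimal feature sets are nested whatever the target is. We determine all distributions of finite-valued features with this nesting property. They are the independent products of single features, systems of orthogonal Latin squares, and complete projective geometries over finite fields. When features are charged by their joint entropy, the property holds iff the information shared by any two sets of features is itself carried by features. For the entropy cost, and for the size cost with equal alphabet sizes, the same conditions separate polynomial-time solvability from NP-hardness on independent copies of a fixed distribution.
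\end{abstract}

\section{Introduction}

Feature selection asks for a few input variables that are informative about a target variable. A standard measure of relevance is Shannon's mutual information~\cite{battiti}, and a standard way to keep the selection small is to charge a price for each feature. The right price is seldom known in advance, so one follows the optimal selection as the price varies. This is easiest to interpret when a higher price only discards information. The selections then form a hierarchy, and a single ranking of the features serves all prices.

Hierarchies are also the output of many clustering methods, including info-clustering~\cite{infoclustering}. Chan, Al-Bashabsheh, Zhou and Liu~\cite{duality} proved that the two problems are dual when the features are independent: the optimal feature sets are the sets that are clustered with the target. They gave an example with dependent features in which the duality fails, and they left open the extension to dependent features and to other costs, such as entropy. Their example concerns one particular clustering method. There is a more basic obstruction, since no hierarchical clustering can reproduce selections that are not nested. We therefore ask: \emph{for which features is the optimal selection hierarchical for every target?}

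It has long been known that optimal feature sets need not be nested~\cite{cover}. Positive results come from supermodularity, through the argument of Topkis~\cite{topkis}. Independence makes the mutual information with any target supermodular~\cite{duality}; see~\cite{chen} for the related theory of complementary signals. No other distribution has this property, as one sees by taking the target to be the whole feature vector. To our knowledge, independence is the only sufficient condition on the features alone in the literature, and no necessary condition has been given.

In this work, we answer the question for arbitrary finite alphabets. The selection is hierarchical for every target iff the features split into independent blocks, each of which is a single feature, a system of orthogonal Latin squares, or the set of all linear forms in some uniform vectors over a finite field (Theorem~\ref{thm:size}). No algebraic structure is assumed, and binary targets already force it. We also answer the question for the entropy cost (Theorem~\ref{thm:entropy}). We then show that the duality of~\cite{duality} characterizes independence, and that a basis-free form of it holds for all hierarchical features (Theorem~\ref{thm:duality}). Finally, we turn both characterizations into complexity dichotomies, assuming equal alphabet sizes in the case of the size cost (Theorem~\ref{thm:dichotomy}).

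We remark that random variables whose entropies form a matroid are well studied. They arise from ideal secret sharing~\cite{brickell}, and are known as almost affine codes~\cite{simonis}, partition representations~\cite{matus} and entropic matroids~\cite{abbe}. Our main task is to show that the nesting property produces such a matroid, and that the matroid is modular. The remaining passage to coordinates follows von Staudt's classical method. Closely related arguments appear in~\cite{herrmann,matus,dowling}, and we claim no novelty for that step. The algorithmic half of the dichotomy relies on a recent theorem of Mizutani~\cite{mizutani}.

\section{Motivation}
\label{sec:motivation}

Let $\RW_1,\dots,\RW_4$ be independent uniform bits, and consider the five features
\begin{align*}
\RX_i=\RW_i \ \ (i\le 4),\qquad \RX_5=\RW_1\oplus\RW_2\oplus\RW_3\oplus\RW_4 .
\end{align*}
Put $\RS:=\RW_1\oplus\RW_2\oplus\RW_3$. According to an independent coin, let the target $\RY$ be the triple $(\RW_1,\RW_2,\RW_3)$ with probability $\frac18$ and the bit $\RS$ otherwise. Its mutual information with a set $B$ of features is
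\begin{align*}
f(B)=\tfrac78 I(\RS\wedge\RX_B)+\tfrac18 I(\RW_1,\RW_2,\RW_3\wedge \RX_B).
\end{align*}
We have $f(\{4,5\})=1$, and $f=\frac98$ on the triples that contain $\{4,5\}$. The largest possible value is $f(\{1,2,3\})=\frac54$. A set that contains neither $\{4,5\}$ nor $\{1,2,3\}$ is independent of $\RS$, and so has $f(B)\le\frac18\min\{|B|,3\}$. Hence the unique maximizer of $f(B)-\gamma|B|$ is
\begin{align*}
\{1,2,3\}\ \text{ for } 0<\gamma<\tfrac14,\qquad \{4,5\}\ \text{ for } \tfrac14<\gamma<\tfrac12 .
\end{align*}
Raising the price replaces the whole selection. It even brings in the feature $\RX_4$, which is independent of everything selected before.

Now make the features more redundant by offering all $15$ non-zero parities of the four bits. For $\frac18<\gamma<1$, the optimal choice is the single feature $\RS$. For $0<\gamma<\frac18$, it is any three parities that determine $(\RW_1,\RW_2,\RW_3)$. These three need not include $\RS$, but they determine it, and so the selected information is nested again.

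The trouble with the five features is that $\{1,2,3\}$ and $\{4,5\}$ share a bit that is not itself a feature. We will see that the $15$ parities give a hierarchy for every target, and that no $14$ of them do.

\section{Feature Selection Formulation}
\label{sec:formulation}

Let $\RX_U=(\RX_i\mid i\in U)$ be a finite vector of finite-valued features, with support $\Omega$. Only values of positive probability are counted, and logarithms are to base $2$. We assume that no feature is constant and that no feature is a relabeling of another, since such features can be removed without affecting the question. A \emph{target} is a finite-valued random variable $\RY$ obtained from $\RX_U$ through an arbitrary channel. For a threshold $\gamma>0$, the feature selection problem is
\begin{align}
\max_{B\subseteq U}\ f(B)-\gamma\, c(B),\qquad f(B):=I(\RY\wedge\RX_B). \label{eq:select}
\end{align}
We consider the \emph{size cost} $c(B)=|B|$ of~\cite{duality} and the \emph{entropy cost} $c(B)=H(\RX_B)$. The latter makes \eqref{eq:select} the deterministic information bottleneck~\cite{strouse} restricted to sets of features.

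The \emph{closure} of $B$ is $\overline B:=\{i\in U\mid H(\RX_i|\RX_B)=0\}$. The closed sets form a lattice $\mcL$ with meet $F\cap G$ and join $F\vee G:=\overline{F\cup G}$. We say that $B$ \emph{determines} any function of $\RX_B$.

\begin{Definition}
The features are \emph{hierarchical} for the cost $c$ if, for every target and all $0<\gamma<\gamma'$,
\begin{align}
B \text{ optimal at }\gamma,\ \ B'\text{ optimal at }\gamma' \ \Longrightarrow\ B'\subseteq\overline{B}. \label{eq:nested}
\end{align}
\end{Definition}

Targets can be mixed. If $\RY=(\RT,\RY_\RT)$ for an independent index $\RT$, then $f$ is the corresponding average of the functions $I(\RY_t\wedge\RX_B)$. Scaling $f$ and $\gamma$ together does not change the optimal sets. We may therefore take for $f$ any non-negative linear combination of such functions, and we call these combinations \emph{relevance functions}.

It is convenient to set aside selections that can be enlarged at no cost. Define
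\begin{align}
r(A):=\min\{c(B)\mid A\subseteq\overline B\}, \label{eq:r}
\end{align}
and call $F$ a \emph{flat} if $r(F')>r(F)$ for all $F'\supsetneq F$. Every set lies in a flat with the same value of $r$. If $B$ attains \eqref{eq:r} for a flat $F$, then $r(\overline B)\le c(B)=r(F)$, and so $F=\overline B$. It follows that flats are closed, and that \eqref{eq:select} equals the maximum over the flats of
\begin{align*}
g_\gamma(F):=f(F)-\gamma\, r(F).
\end{align*}
Each optimal flat is the closure of an optimal set. Hence \eqref{eq:nested} implies that, for flats $F,F'$ and $0<\gamma<\gamma'$,
\begin{align}
F \text{ optimal at }\gamma,\ \ F'\text{ optimal at }\gamma' \ \Longrightarrow\ F'\subseteq F. \label{eq:flats}
\end{align}
For the entropy cost, $r(A)=H(\RX_A)$, all closed sets are flats, and \eqref{eq:flats} is equivalent to \eqref{eq:nested}.

A function $g$ on $\mcL$ is supermodular if $g(F)+g(G)\le g(F\vee G)+g(F\cap G)$ for all $F,G\in\mcL$, and modular if equality always holds. Entropy is modular on $\mcL$ iff
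\begin{align}
I(\RX_F\wedge\RX_G)=H(\RX_{F\cap G})\quad\text{for all }F,G\in\mcL. \label{eq:modular}
\end{align}
The argument of Topkis~\cite{topkis}, applied to $\mcL$ in place of the lattice of all subsets, gives a sufficient condition.

\begin{Proposition}
\label{pro:sufficient}
Suppose that \eqref{eq:modular} holds and that $r$ is modular and strictly increasing on $\mcL$. Then $g_\gamma$ is supermodular on $\mcL$ for every target, and the features are hierarchical.
\end{Proposition}

\begin{proof}
In $f(F)=H(\RX_F)-H(\RX_F|\RY)$, the entropy is modular and the conditional entropy is submodular. Thus $f$ and $g_\gamma$ are supermodular. Every closed set is a flat, and so $F:=\overline B$ and $G:=\overline{B'}$ in \eqref{eq:nested} are optimal flats at $\gamma$ and $\gamma'$. Then
\begin{align*}
g_\gamma(G)-g_\gamma(F\cap G)&\le g_\gamma(F\vee G)-g_\gamma(F)\le 0,\\
g_{\gamma'}(G)-g_{\gamma'}(F\cap G)&\ge 0 .
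\end{align*}
Subtracting gives $(\gamma'-\gamma)[r(G)-r(F\cap G)]\le0$, and so $G\subseteq F$.
\end{proof}

\section{The Characterization}
\label{sec:characterization}

Two kinds of dependent features appear in the answer.

\begin{Definition}
A \emph{net} is a set of at least three features, each uniform on $q\ge2$ values, any two of which are independent and determine the others.

A \emph{projective block} is given by an integer $d\ge3$, a finite field $\mathbb F$, and independent uniform elements $\RW_1,\dots,\RW_d$ of a finite non-zero $\mathbb F$-vector space. Up to relabeling of values, its features are
\begin{align*}
a_1\RW_1+\dots+a_d\RW_d,
\end{align*}
with one non-zero vector $a$ taken from each one-dimensional subspace of $\mathbb F^d$.
\end{Definition}

A net of $k$ features consists of the row, the column and the entries of a uniformly random cell in $k-2$ mutually orthogonal Latin squares. It need not be linear.

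\begin{Theorem}
\label{thm:size}
For the size cost, the following are equivalent.
\begin{enumerate}
\item[(a)] The features are hierarchical.
\item[(b)] Property \eqref{eq:nested} holds for every binary target.
\item[(c)] $U$ can be partitioned into mutually independent blocks, each of which is a single feature, a net or a projective block.
\end{enumerate}
If all the features take the same number of values, then (c) already follows from \eqref{eq:flats} for every binary target.
\end{Theorem}

\begin{proof}
Clearly (a) implies (b). Assume (c). By independence, a set is closed iff its part in each block is closed, and both $r$ and the entropy are additive over the blocks. The closed sets of a projective block correspond to the subspaces of $\mathbb F^d$. Those of a net are the empty set, the singletons and the whole net, to which we give dimensions $0$, $1$ and $2$. A single feature has dimension $1$. In each block, $r$ is the dimension and the entropy is a constant multiple of it. Dimension is modular and strictly increasing, and so Proposition~\ref{pro:sufficient} gives (a).

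The remaining implications are proved in Appendices~\ref{sec:necessity} and~\ref{sec:coordinates}.
\end{proof}

For instance, \emph{binary features are hierarchical iff they split into independent blocks, each of which is a single bit or the set of all $2^d-1$ non-zero parities of $d$ independent uniform bits.} This proves the claims at the end of Section~\ref{sec:motivation}.

For the entropy cost, a single mixed target tests each pair of closed sets.

\begin{Theorem}
\label{thm:entropy}
The features are hierarchical for the entropy cost iff \eqref{eq:modular} holds.
\end{Theorem}

\begin{proof}
The ``if'' part follows from Proposition~\ref{pro:sufficient}. Conversely, let $F,G\in\mcL$ and take the relevance function
\begin{align*}
f(E)=I(\RX_F\wedge\RX_E)+I(\RX_G\wedge\RX_E).
\end{align*}
At $\gamma=1$, the optimal closed sets $E$ are those that minimize
\begin{multline*}
H(\RX_E)+H(\RX_F|\RX_E)+H(\RX_G|\RX_E)\\
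=H(\RX_{E\cup F\cup G})+I(\RX_F\wedge\RX_G|\RX_E).
\end{multline*}
The minimum is $H(\RX_{F\cup G})$, and it is attained by both $F$ and $G$. Every minimizer therefore makes the last term zero. A minimizer $K$ of least entropy remains optimal for $\gamma$ slightly above $1$, and so $K\subseteq F\cap G$ by \eqref{eq:nested}. Hence
\begin{align*}
I(\RX_F\wedge\RX_G)=H(\RX_K)\le H(\RX_{F\cap G})\le I(\RX_F\wedge\RX_G),
\end{align*}
which is \eqref{eq:modular}.
\end{proof}

In this proof, $\RX_K$ plays the role of Wyner's common variable~\cite{wyner}, and nesting forces it to be a common part in the sense of G\'acs and K\"orner~\cite{gacs}. The entropy cost admits more distributions than the size cost. For example, take a uniform element of a finite group, and let the features be its cosets modulo the proper normal subgroups. Then \eqref{eq:modular} is the identity $|MN|\,|M\cap N|=|M|\,|N|$ for normal subgroups $M$ and $N$.

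\section{The Duality}
\label{sec:duality}

In this section, the cost is the size. Put $V:=\{0\}\cup U$, $\RZ_0:=\RY$ and $\RZ_i:=\RX_i$ for $i\in U$. Info-clustering at the threshold $\gamma$ uses the partitions $\mcP$ of $V$ that minimize
\begin{align}
\sum_{C\in\mcP}[H(\RZ_C)-\gamma]. \label{eq:plp}
\end{align}
For $\gamma<\gamma'$, every optimal partition at $\gamma'$ refines every optimal partition at $\gamma$~\cite{narayanan}. The associated multivariate mutual information is
\begin{align}
I(\RZ_D):=\min_{\mcP}\frac{\sum_{C\in\mcP}H(\RZ_C)-H(\RZ_D)}{|\mcP|-1}, \label{eq:mmi}
\end{align}
where $\mcP$ ranges over the partitions of $D$ into at least two parts.

\begin{Proposition}[{\cite[Theorem~2]{duality}}]
\label{pro:duality}
For independent features, $B$ is optimal for \eqref{eq:select} iff $\{0\}\cup B$ is a part of a partition that minimizes \eqref{eq:plp}.
\end{Proposition}

For hierarchical features, a \emph{basis} of a closed set $F$ is a smallest subset that determines $\RX_F$. By Theorem~\ref{thm:size}, every basis consists of independent features. Say that $F$ is \emph{attached} to the target at $\gamma$ if $F$ is empty or
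\begin{align*}
I(\RZ_{\{0\}\cup B})>\gamma\quad\text{for every basis $B$ of $F$.}
\end{align*}
For independent features, each set is its own basis, and this is the threshold condition that defines the clusters in~\cite{infoclustering}.

\begin{Theorem}
\label{thm:duality}
\leavevmode
\begin{enumerate}
\item The equivalence in Proposition~\ref{pro:duality} holds for every target and every $\gamma>0$ only if the features are independent.
\item If the features are hierarchical, then for every target and every $\gamma>0$ there is a greatest attached closed set. Its bases are exactly the smallest optimal solutions of \eqref{eq:select}.
\end{enumerate}
\end{Theorem}

\begin{proof}
1) The refinement property of the optimal partitions gives \eqref{eq:nested}, and so Theorem~\ref{thm:size}(c) holds. Take $\RY=\RX_U$. Every non-trivial partition has $\sum_C H(\RZ_C)>H(\RZ_V)$, and so $\{V\}$ is optimal for small $\gamma>0$. Then $U$ is optimal for \eqref{eq:select}, and no feature is determined by the others. Hence every block is a single feature.

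2) Let $B$ be a basis of a non-empty closed set $F$. By \eqref{eq:mmi}, $I(\RZ_{\{0\}\cup B})>\gamma$ iff the trivial partition is the only optimal partition of $\{0\}\cup B$. By Proposition~\ref{pro:duality} applied to $\RX_B$, this holds iff $B$ is strictly better in \eqref{eq:select} than all its proper subsets. The proper subsets of the bases of $F$ are the bases of the closed sets $G\subsetneq F$. Thus $F$ is attached iff
\begin{align}
g_\gamma(F)>g_\gamma(G)\quad\text{for all closed }G\subsetneq F. \label{eq:attached}
\end{align}
Since $g_\gamma$ is supermodular, the optimal flats are closed under intersection. The least one, $M$, satisfies \eqref{eq:attached}, and its bases are the smallest optimal sets. If $F$ is attached and $F\not\subseteq M$, then
\begin{align*}
g_\gamma(F\vee M)-g_\gamma(M)\ge g_\gamma(F)-g_\gamma(F\cap M)>0,
\end{align*}
which contradicts the optimality of $M$.
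\end{proof}

\section{The Dichotomy}
\label{sec:dichotomy}

Fix the distribution of $\RX_U$, and let the features be $m$ independent copies of $\RX_U$. The target may depend on all the copies jointly. Each feature now depends on a bounded number of others, so this is a mild departure from independence. The next theorem says when the problem remains tractable. Its last part shows that the characterizations do not hinge on how \eqref{eq:nested} treats ties.

\begin{Theorem}
\label{thm:dichotomy}
Consider the entropy cost, or the size cost with all features taking the same number of values.
\begin{enumerate}
\item Suppose that $\RX_U$ is hierarchical. For every target on $m$ copies and every $\delta\in(0,1)$, a set within $\delta$ of the optimum of \eqref{eq:select} can be found with a number of arithmetic operations and evaluations of the objective that is polynomial in $m$. Each evaluation is needed to $O(m+\log\frac1\delta)$ binary places.
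\item Otherwise, there is a constant $\delta>0$ such that finding a set within $\delta$ of the optimum is NP-hard. This holds even for targets that consist of a random edge of a given cubic graph on the copies, together with the output of one fixed rational channel applied to the two ends of that edge.
\item In the second case, adjoin to $\RX_U$ any one non-constant feature independent of it. Then there are a target and thresholds $0<\gamma<\gamma'$ such that no optimal set at $\gamma$ determines any optimal set at $\gamma'$. This persists under small perturbations of the channel.
\end{enumerate}
\end{Theorem}

\begin{proof}
See Appendix~\ref{sec:hardness}.
\end{proof}

Some restriction on the alphabets is needed for the size cost. Suppose that $U=\{1,2\}$ and that $\RX_2$ is a non-injective function of $\RX_1$. For $\RY=\RX_2$, both singletons are optimal when $0<\gamma<H(\RX_2)$, which violates \eqref{eq:nested}. Yet the copies of $\RX_2$ can be discarded without loss, and the remaining features are independent.

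\section{Conclusion}

We determined when feature selection is hierarchical for every target, under both the size cost and the entropy cost. Under the size cost, the only possible dependence is that of nets and complete projective geometries. The duality with info-clustering extends to these features once it is stated without reference to a particular basis.

Two computational questions remain. We have not located the boundary of tractability for the size cost with unequal alphabet sizes. Also, our algorithm lists the closed sets of one copy, and a projective block with $n$ features can have $n^{\Theta(\log n)}$ of them. We do not know whether a single large block can be handled in time polynomial in $n$.

\appendices

\section{Proof of Theorem~\ref{thm:size}}
\label{sec:necessity}

In this appendix, the cost is the size, and we assume \eqref{eq:flats} for all binary targets. We identify such a target with the function $p(x):=\Pr(\RY=1|\RX_U=x)$ on $\Omega$. Then $f$ is continuous in $p$, and $f(B)=f(U)$ iff $B$ determines $p$. We call $r(F)$ the rank of $F$. Standard facts on matroids and geometric lattices are taken from~\cite{oxley,birkhoff}.

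If all the optimal flats at some $\gamma>0$ have the same rank, then they all remain optimal at nearby thresholds. By \eqref{eq:flats}, they contain one another. We record this as
\begin{itemize}
\item[(U)] \emph{If all the optimal flats at $\gamma$ have the same rank, then there is only one.}
\end{itemize}

\begin{Lemma}
\label{lem:matroid}
For every binary target $p$, there is a least flat $F_p$ that determines $p$, and it contains the optimal flats at all $\gamma>0$. Moreover, $r$ is the rank function of a loopless matroid, whose flats are those defined in Section~\ref{sec:formulation}.
\end{Lemma}

\begin{proof}
For all small $\gamma>0$, the optimal flats are those of least rank among the flats that determine $p$. By (U), there is only one, which we call $F_p$. By \eqref{eq:flats}, it contains every optimal flat.

Let $G$ be any flat that determines $p$. Choose a one-to-one function $p'$ of $\RX_G$, with values in $[0,1]$, so close to $p$ that $F_p$ is still optimal for $p'$ at some $\gamma>0$. A flat determines $p'$ iff it contains $G$. Thus $F_{p'}=G$, and so $F_p\subseteq G$.

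Taking $p$ to be a one-to-one function of $\RX_A$ shows that there is a least flat $\spn(A)$ containing $A$. Its rank is $r(A)$, because $A$ lies in some flat of that rank. By \eqref{eq:r}, we have $r(\emptyset)=0$, $r(\{i\})=1$ and $r(A)\le r(A\cup\{i\})\le r(A)+1$. Suppose that $r(A\cup\{i\})=r(A\cup\{j\})=r(A)$. The flats $\spn(A)\subseteq\spn(A\cup\{i\})$ have the same rank and so are equal. Hence $i\in\spn(A)$, and likewise $j\in\spn(A)$, which gives $r(A\cup\{i,j\})=r(A)$. These are Whitney's axioms for a rank function. The two notions of flat agree by definition.
\end{proof}

The values of any function on $\Omega$ can be relabeled to lie in $[0,1]$. The lemma therefore implies
\begin{itemize}
\item[(I)] \emph{A function determined by each of two flats is determined by their intersection.}
\end{itemize}

The next lemma uses the familiar second-order expansion of mutual information for a weak signal; see, e.g.,~\cite{huang}.

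\begin{Lemma}
\label{lem:independent}
If $F$ is a flat and $i\notin F$, then $\RX_i$ is independent of $\RX_F$. In particular, every independent set of the matroid consists of mutually independent features.
\end{Lemma}

\begin{proof}
We first show that
\begin{align}
I(\RX_F\wedge\RX_G|\RX_K)=0 \label{eq:local}
\end{align}
whenever $F\ne G$ are flats of rank $r(K)+1$ that contain the flat $K$. Put $J:=\spn(F\cup G)$, which has rank $r(K)+2$.

Suppose that $\RX_F$ and $\RX_G$ are dependent given $\RX_K=z$. Then there are functions $\phi$ of $\RX_F$ and $\psi$ of $\RX_G$ that vanish when $\RX_K\ne z$, have mean $0$ and variance $1$, and satisfy $\rho:=\Ex[\phi\psi]>0$. For $t\in[0,1]$, let $\chi_t$ be $(1-t)\phi+t\psi$ scaled to variance $1$, and put
\begin{align*}
v_t(E):=\Ex\big[\Ex[\chi_t|\RX_E]^2\big].
\end{align*}
The vector $\chi_t$ makes an angle of at most $\frac12\arccos\rho$ with $\phi$ or with $\psi$. Therefore
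\begin{align}
v_t(K)=0,\ \ v_t(J)=1,\ \ \max\{v_t(F),v_t(G)\}\ge\tfrac{1+\rho}2. \label{eq:angles}
\end{align}

Let $\bar p$ be a one-to-one function of $\RX_K$ with values in $(0,1)$, and consider the target $p_t:=\bar p+\epsilon\chi_t$. For $E\supseteq K$, we have $\Pr(\RY=1|\RX_E)=\bar p+\epsilon\,\Ex[\chi_t|\RX_E]$. Expanding the binary entropy function at $\bar p(z)$ gives
\begin{align}
f(E)=f(K)+\kappa\epsilon^2v_t(E)+O(\epsilon^3), \label{eq:expansion}
\end{align}
uniformly in $t$, where $\kappa>0$ depends only on $\bar p(z)$.

Take $\gamma:=\kappa\epsilon^2/2$ with $\epsilon$ small. Every optimal flat lies in $J$ by Lemma~\ref{lem:matroid}. It also contains $K$, because at $\epsilon=0$ every flat $E\not\supseteq K$ has $f(E)<f(K)$. By \eqref{eq:angles} and \eqref{eq:expansion},
\begin{align*}
g_\gamma(J)-g_\gamma(K)&=O(\epsilon^3),\\
\max\{g_\gamma(F),g_\gamma(G)\}-g_\gamma(K)&\ge\tfrac12\kappa\rho\epsilon^2-O(\epsilon^3).
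\end{align*}
We can thus fix $\epsilon$ so that, for every $t$, all the optimal flats have rank $r(K)+1$. By (U), the optimal flat is unique. It is then locally constant in $t$, and hence constant on $[0,1]$. But $F$ determines $p_0$ and $G$ determines $p_1$. By Lemma~\ref{lem:matroid}, the optimal flat is $F$ at $t=0$ and $G$ at $t=1$. This contradiction proves \eqref{eq:local}.

We now prove the lemma by induction on $r(F)$. The case $F=\emptyset$ is trivial. Otherwise, choose a flat $K\subset F$ of rank $r(F)-1$. Then
\begin{align*}
I(\RX_i\wedge\RX_F)=I(\RX_i\wedge\RX_K)+I(\RX_i\wedge\RX_F|\RX_K).
\end{align*}
The first term vanishes by induction, and the second by \eqref{eq:local} with $G=\spn(K\cup\{i\})$.
\end{proof}

From now on, we also assume either condition (b) or that all features take the same number of values.

\begin{Lemma}
\label{lem:uniform}
We have $\spn(A)=\overline A$ for all $A$, and the matroid is simple. Its connected components are mutually independent. For each component with more than one element, there is $q\ge2$ such that $\RX_A$ is uniform on $q^{r(A)}$ values for every subset $A$ of that component.
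\end{Lemma}

\begin{proof}
Flats are closed, and so $\overline A\subseteq\spn(A)$. Let $B$ be a matroid basis of $A$, and write $\spn(A)=\overline{B'}$ with $|B'|=r(A)=|B|$. It suffices to show that $B'\subseteq\overline B$.
\begin{itemize}
\item Under (b), let $p$ be a one-to-one function of $\RX_B$. Since $r(B)=|B|$, both $B$ and $B'$ are smallest sets that determine $p$. Both are optimal for all small $\gamma$, and \eqref{eq:nested} applies.
\item If all features take $q$ values, then $\RX_B$ takes $q^{|B|}$ values by Lemma~\ref{lem:independent}. It is a function of $\RX_{B'}$, which takes at most that many values. This function is therefore one-to-one.
\end{itemize}
Parallel elements would now be relabelings of each other, and so the matroid is simple. Each component is determined by a basis of it, and the union of these bases is independent. Hence the components are mutually independent.

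Let $C$ be a circuit and $x\in\Omega$. For each $i\in C$, the set $C\setminus\{i\}$ is independent and determines $\RX_C$. So
\begin{align*}
\Pr(\RX_C=x_C)=\prod_{l\in C\setminus\{i\}}\Pr(\RX_l=x_l).
\end{align*}
It follows that $\Pr(\RX_i=x_i)=\Pr(\RX_j=x_j)$ for distinct $i,j\in C$. These two features are independent, and so every pair $(x_i,x_j)$ occurs. Thus both are uniform on the same number of values. Any two elements of a component lie in a common circuit, and the last claim follows by passing to a basis of $A$.
\end{proof}

\begin{Lemma}
\label{lem:modular}
The lattice of flats of each component is modular.
\end{Lemma}

\begin{proof}
A finite lattice that is both upper and lower semimodular is modular. If the claim fails, a component therefore has a flat $J$ and distinct flats $G_1,G_2\subset J$ of rank $r(J)-1$ such that $K:=G_1\cap G_2$ has rank at most $r(J)-3$.

Fix a value $x^0$ of $\RX_J$. For $j=1,2$, Lemma~\ref{lem:uniform} gives a value $x^j\ne x^0$ that agrees with $x^0$ on $G_j$. The features of $J$ on which two values agree form a closed set, and hence a flat. So $x^j$ agrees with $x^0$ exactly on $G_j$, and the three values are distinct.

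Let $p:=\epsilon$ if $\RX_J\in\{x^0,x^1,x^2\}$ and $p:=0$ otherwise. Put $\pi:=\Pr(\RY=1)$. By Lemma~\ref{lem:matroid}, only flats $E\subseteq J$ can be optimal. Write $f(E)$ as the average divergence of $P_{\RX_E|\RY}$ from the uniform law $P_{\RX_E}$. The term for $\RY=0$ is $O(\pi^2)$, and so
\begin{align*}
f(E)=\pi\,[\,r(E)\log q-\eta(E)\,]+O(\pi^2),
\end{align*}
where $\eta(E):=H(\RX_E|\RY=1)$. This entropy is $0$, $\log3-\frac23$ or $\log 3$ according as $x^0,x^1,x^2$ have one, two or three distinct restrictions to $E$. It is $0$ iff $E\subseteq K$.

Take $\gamma:=\pi(\log q-\frac35)>0$. For small $\epsilon$, every optimal flat minimizes
\begin{align*}
\eta(E)+\tfrac35\,[r(J)-r(E)].
\end{align*}
This quantity is $\log3$ for $E=J$, and it is at least $\frac95>\log3$ for $E\subseteq K$. For any other $E$, it is at least $\log3-\frac1{15}$. Equality holds iff $r(E)=r(J)-1$ and there are exactly two distinct restrictions, as is the case for $G_1$ and $G_2$. All such flats give the same joint law of $(\RY,\RX_E)$ up to relabeling, and so they have exactly the same value of $g_\gamma$. They are thus precisely the optimal flats, which contradicts (U).
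\end{proof}

By Lemma~\ref{lem:uniform}, a component of rank $1$ is a single feature, and a component of rank $2$ is a net. A finite connected simple modular matroid of rank $d\ge3$ is a projective geometry, possibly a non-Desarguesian plane~\cite[Section~6.9]{oxley}. In particular, there is $s\ge2$ such that every line has $s+1$ points and the geometry has $(s^d-1)/(s-1)$ points. It remains to show that the features of such a component are linear.

\section{Coordinates for a Component of Rank at Least Three}
\label{sec:coordinates}

We work within one component of rank $d\ge3$, with $q$ as in Lemma~\ref{lem:uniform}, and identify a feature with its relabelings. By (I),
\begin{itemize}
\item[(P)] \emph{A function with exactly $q$ values is a feature if it is determined by each of two flats that share at most one point.}
\end{itemize}

\emph{1) The group.} Choose a projective frame, that is, a basis $1,\dots,d$ and a point $u$ that is not spanned by any $d-1$ basis points. An outcome is an arbitrary tuple $(x_1,\dots,x_d)$ of values of the basis features. We have $\RX_u=\Lambda(x_1,\dots,x_d)$ for a function $\Lambda$ that is bijective in each argument. Let $\bbA$ be the alphabet of $\RX_u$. Fix one outcome, and write $0$ for its value of $\RX_u$. Relabel each value $x_j$ by the value of $\Lambda$ obtained on substituting $x_j$ into that outcome. Then all $x_j$ lie in $\bbA$, and $\Lambda(0,\dots,a,\dots,0)=a$.

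Let $i\ne j$, and let $N$ be the set of the other basis points. The hyperplane $\spn(N\cup\{u\})$ meets the line $ij$ in a single point $w$, and it equals $\spn(N\cup\{w\})$. Hence two outcomes that agree on $N$ agree on $u$ iff they agree on $w$. Since $\RX_w$ is a function of $(x_i,x_j)$, we obtain the following rule: \emph{a change of $(x_i,x_j)$ that preserves $\Lambda$ when the other entries are zero preserves $\Lambda$ whatever the other entries are.}

In particular, an entry can be moved to any position that holds $0$. Define $a+b:=\Lambda(a,b,0,\dots,0)$. As $d\ge3$, such moves carry $a$ and $b$ to any two positions, in either order. So $+$ is commutative, and the rule lets us replace any pair $(x_i,x_j)$ by $(x_i+x_j,0)$. Reducing $\Lambda(a,b,c,0,\dots,0)$ in two ways gives associativity. The element $0$ is neutral and translations are bijective. Thus $\bbA$ is an abelian group and $\RX_u=\sum_jx_j$. By (P), applied to the above hyperplane and line, each $x_i+x_j$ is a feature.

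\emph{2) The coordinate lines.} Let $v$ be a point of the line $ij$, say $\RX_v=\lambda(x_i,x_j)$, and let $k$ be a third basis point. The line through the features $x_i+x_k$ and $x_j$ lies in the plane $ijk$ and misses $k$. It meets the line $vk$ in a point $v'\neq k$, say $\RX_{v'}=\lambda'(x_i+x_k,x_j)$. The pairs $\{v,k\}$ and $\{v',k\}$ span the same line. Comparing two outcomes with $x_k=t$, we get
\begin{align*}
\lambda(a,b)=\lambda(a',b')&\iff\lambda'(a+t,b)=\lambda'(a'+t,b')\\
&\iff\lambda(a+t,b)=\lambda(a'+t,b'),
\end{align*}
where the second step compares two outcomes with $x_k=0$. So the partition of $\bbA^2$ induced by $\lambda$ is invariant under translations of the first coordinate. By symmetry, it is invariant under all translations. It therefore consists of the cosets of a subgroup, which has order $q$.

If $v\ne j$, then $v$ and $j$ determine $x_i$, and so this subgroup meets $\bbA\times\{0\}$ trivially. It is then $\{(-\alpha b,b)\mid b\in\bbA\}$ for a unique endomorphism $\alpha$ of $\bbA$. In other words, $v$ is the feature $x_i+\alpha x_j$. If $\alpha\ne0$, then $v\ne i$. In that case $v$ and $i$ determine $x_j$, and so $\alpha$ is invertible. Let $R_{ij}$ be the set of the $s$ endomorphisms obtained in this way. It contains $0$ and $1$.

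\emph{3) The field.} For distinct $i,j,k$, let $\alpha\in R_{ij}$ and $\beta\in R_{jk}$. The function
\begin{align*}
x_i-\alpha\beta x_k=(x_i+\alpha x_j)-\alpha(x_j+\beta x_k)
\end{align*}
is determined by the line $ik$, and also by the different line through the two features on the right. By (P), $-\alpha\beta\in R_{ik}$. Taking $\alpha=\beta=1$ shows that every $R_{ik}$ contains $-1$. Taking $\beta=-1$ or $\alpha=-1$ then gives $R_{ij}\subseteq R_{ik}$ and $R_{jk}\subseteq R_{ik}$. As the indices are arbitrary, all the $R_{ij}$ equal one set $R$, which is closed under negation and multiplication.

We claim that $x_1+\alpha_2x_2+\dots+\alpha_kx_k$ is a feature for all $\alpha_l\in R$. This is known for $k=2$. For $k>2$, the function is determined by the line through $x_k$ and $x_1+\dots+\alpha_{k-1}x_{k-1}$, the latter being a feature by induction. It is also determined by the flat spanned by $x_1+\alpha_kx_k,\,x_2,\dots,x_{k-1}$. That flat misses $k$, and so (P) proves the claim. The same holds for any ordering of the basis.

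Finally, for $\alpha,\beta\in R$, the function
\begin{align*}
x_1+(\alpha+\beta)x_2=(x_1+\alpha x_2+\beta x_3)-\beta(x_3-x_2)
\end{align*}
is determined by two different lines, and so $\alpha+\beta\in R$. Thus $R$ is a finite ring with identity and without zero divisors. By Wedderburn's theorem it is a field, and $\bbA$ is a vector space over it. The forms $\sum_ja_jx_j$ with $a\in R^d$ and first non-zero coefficient $1$ give $(s^d-1)/(s-1)$ different features. These are all the points of the component, which is therefore a projective block. This completes the proof of Theorem~\ref{thm:size}.

\section{Proof of Theorem~\ref{thm:dichotomy}}
\label{sec:hardness}

For the first part, we use the following result.

\begin{Proposition}[{\cite[Theorem~1.1]{mizutani}}]
\label{pro:mizutani}
A rational-valued submodular function on a product of finite modular lattices $L_1,\dots,L_m$ can be minimized with a number of arithmetic operations and function evaluations that is polynomial in $\sum_t|L_t|$.
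\end{Proposition}

Suppose that $\RX_U$ is hierarchical. By Theorems~\ref{thm:size} and~\ref{thm:entropy}, the hypotheses of Proposition~\ref{pro:sufficient} hold. They pass to $m$ independent copies, whose lattice of closed sets is $\mcL^m$. So $g_\gamma$ is supermodular on $\mcL^m$. The lattice $\mcL$ is modular because it carries a strictly increasing modular function~\cite{birkhoff}.

It remains to deal with rounding. Put $n:=m|U|$, choose a rational $\tau$ between $\delta2^{-n-5}$ and $\delta2^{-n-4}$, and let $\tilde g$ be a rational approximation of $g_\gamma$ within $\tau$. Incomparable closed sets satisfy
\begin{align*}
2^{|F\vee G|}+2^{|F\cap G|}\ge2^{|F|}+2^{|G|}+1 .
\end{align*}
Hence $\tilde g(F)+4\tau2^{|F|}$ is supermodular. It is within $\delta/2$ of $g_\gamma$, and Proposition~\ref{pro:mizutani} maximizes it. In each copy, we output a cheapest set with the chosen closure. This proves part~1.

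Now suppose that $\RX_U$ is not hierarchical. Then \eqref{eq:flats} fails for some target. For the size cost, this follows from the last statement of Theorem~\ref{thm:size}. We first turn the failure into a choice between exactly two alternatives.

\begin{Lemma}
\label{lem:two}
There are a relevance function $f$, a threshold $\gamma>0$ and incomparable flats $F,G$ such that the closures of the optimal sets at $\gamma$ are exactly $F$ and $G$.
\end{Lemma}

\begin{proof}
We first show that, for some $f$ and $\gamma$, there is no greatest optimal flat. Suppose to the contrary that there always is one, say $M_f(\gamma)$. For $\gamma$ near $\gamma_0$, the optimal flats are among those at $\gamma_0$, and so $M_f(\gamma)\subseteq M_f(\gamma_0)$. Equality holds if $\gamma<\gamma_0$, since $M_f(\gamma_0)$ has strictly the largest value of $r$ among them. Hence $M_f$ is non-increasing. Outside finitely many thresholds, all the optimal flats have the same value of $r$, and so $M_f(\gamma)$ is the only one.

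Let the flats $E$ and $E'$ be optimal at $\gamma$ and at $\gamma'>\gamma$. Choose $\gamma''\in(\gamma,\gamma')$ with a unique optimal flat $M$. Then $E'\subseteq M$. Add $\epsilon I(\RX_E\wedge\RX_B)$ to $f(B)$, with $\epsilon>0$ so small that $M$ remains the unique optimal flat at $\gamma''$. The optimal flats at $\gamma$ are now the old ones that contain $E$. So $E$ is the unique optimal flat slightly above $\gamma$. Monotonicity for the new relevance function gives $M\subseteq E$. Thus \eqref{eq:flats} holds for every target, which is a contradiction.

Fix $f$ and $\gamma$ whose maximal optimal flats are $A_1,\dots,A_k$ with $k\ge2$. Every optimal set lies in some $A_j$. For $w\in(0,\infty)^{k+1}$, define the relevance function
\begin{align*}
e_w(B):=w_0H(\RX_B)+\sum_{j=1}^kw_jI(\RX_{A_j}\wedge\RX_B),
\end{align*}
whose first term comes from the target $\RX_U$. It is strictly increasing on $\mcL$. For small $\epsilon>0$, the closures of the optimal sets for $f+\epsilon e_w$ are therefore exactly the $A_j$ that maximize $e_w$.

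Each linear form $w\mapsto e_w(A_j)$ is the unique maximum when $w_j$ is large enough. So the upper envelope of these forms has two regions of linearity that share a facet inside the open orthant. At a generic point of this facet, exactly two forms attain the maximum. Indeed, three forms that agree on a hyperplane are collinear, and the middle one could never be the unique maximum. Choosing $w$ to be such a point proves the lemma.
\end{proof}

Take $f,\gamma,F,G$ from the lemma. Let $\phi_F$ be a function of $\RX_F$, with mean $0$ and variance $1$, that is not determined by $G$. Put $v_F(B):=\Ex[\Ex[\phi_F|\RX_B]^2]$, so that $v_F(G)<v_F(F)=1$. Define $\phi_G$ and $v_G$ symmetrically.

For part~2, we encode maximum cut, as is customary for valued constraint problems~\cite{thapper}. On two copies, consider the binary target $p(x,x')=\frac12+\epsilon\phi_F(x)\phi_G(x')$. As in \eqref{eq:expansion}, its relevance function is
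\begin{align*}
e(B,B')=\kappa\epsilon^2v_F(B)v_G(B')+O(\epsilon^3).
\end{align*}
For small $\epsilon>0$, it follows that
\begin{multline*}
e(F,G)+e(G,F)-e(F,F)-e(G,G)\\
=\kappa\epsilon^2[1-v_F(G)][1-v_G(F)]+O(\epsilon^3)>0 .
\end{multline*}
Add to $e$ the same function with the two copies exchanged. Then add a non-negative multiple of $I(\RX_F\wedge\RX_B)+I(\RX_F\wedge\RX_{B'})$, or of the same expression for $G$, to make $e(F,F)=e(G,G)$. Here each term is evaluated in its own copy. Neither step changes the sign of the difference above. We obtain a symmetric relevance function with
\begin{align*}
e(F,F)=e(G,G)<e(F,G)=e(G,F).
\end{align*}

Define
\begin{align*}
\Psi(B,B'):={}&f(B)+f(B')+\theta e(B,B')\\
&-\gamma[c(B)+c(B')].
\end{align*}
Fix $\theta>0$ so small that replacing an argument that is not optimal for $f$ at $\gamma$ by one that is optimal always increases $\Psi$. Given a cubic graph on $m$ vertices, choose a set $B_t$ in each copy and average $\Psi(B_t,B_{t'})$ over the edges $tt'$. Both costs are additive over independent copies. Up to a fixed scale factor, this average is therefore the objective \eqref{eq:select} at the threshold $2\gamma/m$, for a target of the stated form.

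Any solution can be improved in polynomial time until each $B_t$ is optimal for $f$ at $\gamma$, and so has closure $F$ or $G$. This defines a cut. The average of $\Psi$ is then a constant plus $\theta[e(F,G)-e(F,F)]$ times the fraction of edges in the cut. Maximum cut in cubic graphs is NP-hard to approximate within some constant factor~\cite{alimonti}, and a maximum cut contains at least half of the edges. This gives the constant $\delta$. Replacing the two-copy channel and the scaled $\gamma$ by fixed rational approximations changes the objective by an arbitrarily small amount, uniformly in the graph. This proves part~2.

For part~3, let $\RX_*$ be the new feature, and assume without loss of generality that $r(F)\le r(G)$. Add to $f$ the multiple of $I(\RX_*\wedge\RX_B)$ that exactly offsets the cost of $\RX_*$ at $\gamma$. The closures of the optimal sets at $\gamma$ are then
\begin{align*}
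F,\quad G,\quad F\cup\{*\},\quad G\cup\{*\}.
\end{align*}
Let $\phi_*$ be a non-zero function of $\RX_*$ with mean $0$. On these four sets, the target $p=\frac12+\epsilon\phi_G\phi_*$ has relevance $0,0,\alpha,\beta$. Here $0\le\alpha<\beta$, because $G\cup\{*\}$ determines $p$ and $F\cup\{*\}$ does not. Put $\sigma:=(\beta-\alpha)/2$. Adding a suitable multiple of $I(\RX_F\wedge\RX_B)$ gives a relevance function $e'$ whose four values are, up to a common constant,
\begin{align*}
\sigma,\quad 0,\quad \alpha+\sigma,\quad \beta .
\end{align*}

Now add $\theta e'$ to the relevance function and use the threshold $\gamma+\theta t$. For fixed $t$ and small $\theta>0$, the optimal closures are those among the four that maximize $e'-t\,r$. For $t=0$, the only maximizer is $G\cup\{*\}$. For large $t$, the only maximizer is $F$, which is not contained in $G\cup\{*\}$. In both cases every other closure is strictly worse, and so the conclusion persists for nearby channels. This proves part~3.

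\end{document}
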